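# Confidence intervals in sparse Gaussian regression: the necessity of approximate inverses and the efficiency bound for well-conditioned designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

With more regressors than observations, confidence intervals are usually built from an approximate inverse of the regressor matrix and a lasso bias correction. We ask how short any interval can be when the errors are Gaussian and at most $s$ controls have nonzero coefficients. For every fixed $n\times p$ regressor matrix, we bound the length from below by a convex program over approximate inverses. Under the compatibility condition and with a known noise level, the debiased lasso attains this bound up to a logarithmic factor. The bound implies that no fixed design with $p\ge 2n$ admits root-$n$ intervals for all coefficients if $s/\sqrt{n\log n}\to\infty$. For i.i.d. sub-Gaussian rows with a well-conditioned covariance matrix, we find the smallest asymptotic variance compatible with a uniformly standard normal $t$-statistic. It is the variance of least squares with the least favorable $As^2$ controls, in the limit of large $A$. A thresholded bias correction attains it when $s\log p=o(\sqrt n)$, and for Gaussian rows with known covariance when $s\log p=o(n)$.

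**Keywords:** high-dimensional regression, confidence intervals, approximate inverse, efficiency bound

**JEL codes:** C12, C13, C55

## 1 Introduction

Growth regressions and macroeconomic databases often supply more candidate controls than observations. Inference then rests on the assumption that only a few controls matter, without knowledge of which ones. A researcher who obtains a wide confidence interval would like to know whether the method or the data are responsible.

Boot and Nibbering (2017) combine a scaled pseudoinverse of the regressor matrix with a lasso bias correction. Their argument needs the inverse to be accurate entry by entry, and they show that regularizing it can shorten the intervals. This raises two questions. Is an accurate approximate inverse needed, or could a different method succeed on a design that has none? And how far can the standard error be reduced? We answer the first question up to logarithmic factors for fixed designs, and the second exactly for well-conditioned random designs.

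Earlier work on optimality falls into two groups. The first studies rates in the worst case over a class of random designs. Cai and Guo (2017) and Javanmard and Montanari (2018) analyze in this way the debiased estimators of Zhang and Zhang (2014), van de Geer et al. (2014) and Javanmard and Montanari (2014a). Xie and Huang (2026) treat general linear functionals, and Lu (2026) treats dense coefficients. Such results do not describe a particular design. A design-specific theory exists for convex parameter spaces (Donoho, 1994; Armstrong et al., 2020), but the convex hull of the sparse vectors is the whole space.

The second group studies the asymptotic variance. The diagonal entry of the precision matrix is attainable quite generally when the covariance is known (Bellec and Zhang, 2022). It is efficient when the corresponding column is sparse enough (van de Geer et al., 2014; Janková and van de Geer, 2018). The closest work to ours is van de Geer (2019), who shows that a smaller variance is possible when that column is dense, and proves efficiency in special cases. These lower bounds, like that of Javanmard and Montanari (2014b), move the coefficients along a direction that stays inside the model. Under exact sparsity they therefore account for $s$ controls.

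We make three contributions, all for Gaussian errors. First, we prove a finite-sample lower bound on interval length for every fixed design. The bound is the length obtained from the best approximate inverse, with a different logarithmic factor in the bias allowance. A short valid interval of any kind therefore implies that an accurate approximate inverse exists. A rank argument then shows that the $\sqrt n$ limit on sparsity applies, up to a logarithm, to every fixed design with $p\ge2n$.

Second, we derive the efficiency bound for i.i.d. sub-Gaussian rows whose covariance eigenvalues are bounded away from zero and infinity. Not knowing which $s$ controls matter costs as much variance as including the least favorable set of order $s^2$ controls. No logarithm appears, and the precision matrix need not be sparse.

Third, we attain this bound by regularizing the inverse heavily and removing the resulting bias with a second, thresholded correction. This requires $s\log p=o(\sqrt n)$, or $s\log p=o(n)$ for Gaussian rows with known covariance.

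Section 2 defines the estimators, Section 3 states the results, and Section 4 gives three examples. Section 5 concludes. Proofs are in the appendices.

## 2 Methods

### 2.1 General framework

The data satisfy
$$y=X\beta+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),\tag{1}$$
where $\varepsilon$ is independent of the $n\times p$ matrix $X$, whose columns are $x_1,\dots,x_p$, and $p\ge3$. We fix an index $j$ and an integer $s\ge1$. The parameter space is
$$\mathcal B=\{\beta\in\mathbb R^p:\|\beta_{-j}\|_0\le s\}.$$
An interval $\mathrm{CI}$ may be any measurable, possibly randomized, function of the data, and $|\mathrm{CI}|$ is its length. We write $e_k$ for the unit vectors, $\varphi$ and $\Phi$ for the standard normal density and distribution function, $z_a=\Phi^{-1}(1-a)$, and $\mathrm{TV}$ for total variation distance.

Let $\hat\beta$ be an initial estimator, and let $m\in\mathbb R^n$ be the $j$th row of an approximate inverse of $X$. The corrected estimator is
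$$\hat\beta_j^c=\hat\beta_j+m'(y-X\hat\beta)=\beta_j+m'\varepsilon+(X'm-e_j)'(\beta-\hat\beta).\tag{2}$$

#### 2.1.1 The best approximate inverse

The diagonal scaling of Boot and Nibbering (2017) amounts to $m'x_j=1$. Put $\mu(m)=\max_{k\ne j}|m'x_k|$. If $\|\hat\beta-\beta\|_1\le\sigma r/\sqrt n$, the last term of (2) is at most $\sigma r\mu(m)/\sqrt n$ in absolute value. Adding this allowance to the normal critical value and optimizing over $m$ gives the length
$$L_\alpha(r)=2\sigma\min_{m:\,m'x_j=1}\Big\{z_{\alpha/2}\|m\|_2+\frac r{\sqrt n}\,\mu(m)\Big\}.\tag{3}$$
This convex program can be solved from $X$ alone. It expresses the trade-off used by Javanmard and Montanari (2014a) and Armstrong et al. (2020).

#### 2.1.2 A second bias correction

For the lasso, $r$ is of order $s\sqrt{\log p}$, so the allowance is negligible only if $\mu(m)=o(1/(s\sqrt{\log p}))$. Efficiency requires a method that works as soon as $\mu(m)=o(1/s)$.

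Let $d=d_n\to\infty$ slowly, and put
$$\lambda=\frac1{d^2s},\qquad\eta=\frac{\lambda}{\sqrt{\log p}}.$$
The first $n_1=\lceil n/d\rceil$ observations are used to compute $\hat\beta$ and $\hat\sigma$. Call the remaining $n_2$ observations $(X_2,y_2)$, and let $\hat\varepsilon=y_2-X_2\hat\beta$.

If $X_2'm\approx e_j-c$, the bias in (2) is close to $-c'(\beta-\hat\beta)$. We estimate it using further rows $m_k$ of an approximate inverse, for $k$ in a set $T$ that contains the support of $c$:
$$\tilde\beta_j=\hat\beta_j+m'\hat\varepsilon+\sum_{k\in T}c_k\operatorname{soft}(m_k'\hat\varepsilon,\;d\,\widehat{\mathrm{se}}_k),\qquad\widehat{\mathrm{se}}=\hat\sigma\|m\|_2.\tag{4}$$
Here $\operatorname{soft}(x,t)=\operatorname{sign}(x)(|x|-t)_+$. The threshold can be far below $\sqrt{\log p}$ standard errors, because the pure-noise terms that exceed it largely cancel. Related devices appear in robust location estimation (Huber, 1964) and in the estimation of sparse sums (Collier et al., 2017).

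*Known covariance.* Let $\Sigma$ be the covariance matrix of a row of $X$ and let $\Theta=\Sigma^{-1}$. Define
$$u^0=\arg\max_u\{2u_j-u'\Sigma u-2\lambda\|u_{-j}\|_1\},\qquad c^0=e_j-\Sigma u^0.\tag{5}$$
This is a population nodewise lasso, of the kind considered by van de Geer (2019). In (4) we take
$$m=\frac{X_2u^0}{n_2},\qquad m_k=\frac{X_2\Theta e_k}{n_2},\tag{6}$$
together with $c=c^0$, $T=\{1,\dots,p\}$ and $\widehat{\mathrm{se}}_k=\hat\sigma\sqrt{\Theta_{kk}/n_2}$.

*Unknown covariance.* Let $M$ have rows $m_k'$ and let $I_T$ have rows $e_k'$, for $k\in T$. Put $B=MX_2-I_T$. With $\kappa$ from Assumption 3 below, choose $(T,c,m,M)$ to minimize $\|m\|_2$ subject to
$$\begin{aligned}
&\|c\|_\infty\le\lambda,\qquad\|c\|_2\le\kappa,\\
&\|X_2'm-e_j+c\|_\infty\le\eta,\qquad\|B'c_T\|_\infty\le\eta,\\
&n_2\|m\|_2^2\text{ and the eigenvalues of }n_2MM'\text{ lie in }[1/(2\kappa),2\kappa],\\
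&\|Bh\|_2^2\le\|h\|_2^2/(d\log p)\quad\text{whenever }\|h\|_0\le3s.
\end{aligned}\tag{7}$$
We then set $\widehat{\mathrm{se}}_k=\hat\sigma\|m_k\|_2$. For each $T$ the constraints define a compact set, and we use a minimizer that is a measurable function of $X_2$. If (7) is infeasible, the output is arbitrary. We do not claim that this program can be solved in polynomial time.

### 2.2 Initial estimates and the noise level

In (4), $\hat\beta$ is the least squares estimator over $\mathcal B$ in the first subsample, and $\hat\sigma^2$ is its mean squared residual. Any other pair with $\hat\beta\in\mathcal B$ and the properties in Lemma 2 can be substituted.

## 3 Theoretical results

Theorem 1 concerns a given design. It rests on Theorem 2, which shows how random sparse vectors imitate a dense one. Theorem 3 gives the efficiency bound, and Theorem 4 covers intervals that are not based on a normal $t$-statistic.

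### 3.1 Assumptions

For fixed designs, the lower bound needs only a normalization, which does not affect sparsity.

**Assumption 1.** $X$ is nonrandom and $\|x_k\|_2=\sqrt n$ for all $k$.

The matching upper bound uses the compatibility condition.

**Assumption 2.** There is a $\phi>0$ such that $\phi^2\|h_S\|_1^2\le|S|\,\|Xh\|_2^2/n$ whenever $|S|\le s+1$ and $\|h_{S^c}\|_1\le3\|h_S\|_1$.

For random designs, both assumptions are replaced by the following.

**Assumption 3.** The rows $X_{i\cdot}$ are i.i.d. with mean zero and covariance $\Sigma$. For a constant $\kappa$, the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$, and $E\exp(X_{i\cdot}u)\le\exp(\kappa\|u\|_2^2/2)$ for all $u$.

In limits, $p$, $s$, $j$ and the design distribution may depend on $n$. The letter $K$ denotes constants that depend only on $\kappa$.

### 3.2 Interval length at a given design

**Theorem 1.** *Suppose Assumption 1 holds and $\sigma$ is known. Let $\alpha\in(0,1)$ and $\delta\in(0,1/2]$.*

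*(a) With $r_-=\delta^2s/\sqrt{2\log 8s}$, every interval satisfies*
$$\inf_{\beta\in\mathcal B}P_\beta\big(\beta_j\in\mathrm{CI},\ |\mathrm{CI}|\le L_\alpha(r_-)\big)\le1-\alpha+3\delta.$$

*(b) Suppose Assumption 2 also holds, and put $r_+=32(s+1)\sqrt{\log p}/\phi^2$. Let $m$ solve (3) at $r_+$, and let $\hat\beta$ minimize $n^{-1}\|y-Xb\|_2^2+8\sigma\sqrt{(\log p)/n}\,\|b\|_1$. Then $\hat\beta_j^c\pm L_\alpha(r_+)/2$ has coverage at least $1-\alpha-1/p$ on $\mathcal B$.*

Part (b) is the standard argument, and part (a) is the new result. Note that $L_\alpha(r_+)\le(r_+/r_-)L_\alpha(r_-)$. At a fixed confidence level and for large $p$, no method therefore improves on the maximal length of the optimized debiased lasso by more than a factor of order $\phi^{-2}\sqrt{\log p\,\log 8s}$. This comparison holds separately for each design and each coefficient.

**Corollary 1.** *Suppose Assumption 1 holds.*

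*(a) If an interval of length at most $\ell$ has coverage at least $0.95$ on $\mathcal B$, then there is an $m$ with*
$$m'x_j=1,\qquad\|m\|_2\le\frac\ell\sigma,\qquad\mu(m)\le\frac{50\sqrt{2\log8s}}{s}\cdot\frac{\sqrt n\,\ell}{\sigma}.$$

*(b) Fewer than $2n$ of the $p$ coefficients admit such an interval with*
$$\ell=\frac{\sigma s}{100\,n\sqrt{\log8s}}.$$

When $p\ge2n$, root-$n$ intervals for all coefficients thus require $s=O(\sqrt{n\log n})$, even if the researcher chooses the design. The usual condition $s=o(\sqrt n/\log p)$ is necessary up to logarithms for every such matrix. This statement concerns coverage given $X$. Coverage on average over a known design distribution is possible for larger $s$, as in Theorem 3.

### 3.3 Imitating a dense coefficient vector

Write $\bar X=X/\sqrt n$, with columns $\bar x_k$.

**Theorem 2.** *Let $\sigma=1$, and let $g\in\mathbb R^p$ be nonrandom with $g_j=0$. There are random vectors $\xi_t$, $0\le t\le1$, independent of $(X,\varepsilon)$ and with $j$th entry zero, such that for every $t$,*
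$$P(\|\xi_t\|_0>s)\le(\Lambda/s)^2,\qquad\mathrm{TV}\big[(X,\ \bar X\xi_t+\varepsilon),\ (X,\ t\bar Xg+\bar X\xi_0+\varepsilon)\big]\le\rho.\tag{8}$$

*(a) Under Assumption 1, for any $\omega\ge2$, one can take*
$$\Lambda=\omega\|g\|_1/2,\qquad\rho=\Lambda e^{-\omega^2/2}.$$

*(b) Under Assumption 3, there is an $a_0(\kappa)>0$ such that, for any $0<a\le a_0$, one can take*
$$\Lambda=\|g\|_1/(2a),\qquad\rho=Ka^2\big(\|g\|_2+\|g\|_1/n\big).$$

As $t$ increases, the data move as if the coefficients were shifted along $g$, although the actual coefficients remain sparse with high probability. Approximating $\bar Xg$ by a single sparse combination, as in Maurey's argument (Pisier, 1981), works only for $\|g\|_1\ll\sqrt s$. Theorem 2 reaches $s/\sqrt{\log s}$ for arbitrary designs. For well-conditioned designs and bounded $\|g\|_2$, it reaches $s$. A unit vector with $k$ nonzero entries has $\ell_1$ norm at most $\sqrt k$, which is why $s^2$ controls appear below.

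Part (a) matches Fourier transforms on an interval, a technique used for location mixtures by Cai and Jin (2010) and Kotekal and Gao (2025). Its jump distribution comes from the classical interpolation proof of Bernstein's inequality (Boas, 1954).

### 3.4 The limit to power increase by regularization

Under Assumption 3, define
$$V(k)=\max\Big\{\frac{u_j^2}{u'\Sigma u}:\ u\ne0,\ \|u_{-j}\|_0\le k\Big\}.$$
This is the reciprocal of the smallest residual variance of regressor $j$ after linear projection on at most $k$ others. In other words, it is the population variance factor of least squares with the least favorable $k$ controls. It increases from $V(0)=1/\Sigma_{jj}$ to $V(p-1)=\Theta_{jj}$. Put
$$V^*=\lim_{A\to\infty}\ \limsup_{n\to\infty}V(As^2).$$

We call $v>0$ *attainable* if some estimator $\tilde\beta_j$ and some positive standard error $\widehat{\mathrm{se}}$ satisfy, uniformly over $\beta\in\mathcal B$,
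$$\frac{\tilde\beta_j-\beta_j}{\widehat{\mathrm{se}}}\to_dN(0,1),\qquad\frac{n\,\widehat{\mathrm{se}}^2}{\sigma^2}\le v+o_p(1).$$

**Theorem 3.** *Suppose Assumption 3 holds and $s\le n$.*

*(a) No $v<V^*$ is attainable, even if $\sigma$ and the design distribution are known.*

*(b) Suppose that one of the following holds:*

* *(i) $s\log p=o(\sqrt n)$, and the weights solve (7);*
* *(ii) $s\log p=o(n)$, the rows are Gaussian with known $\Sigma$, and the weights are given by (6).*

*Let $A_n\to\infty$. Choose $d\to\infty$ with $\kappa^2d^4\le A_n$, and with $d^3s\log p=o(\sqrt n)$ in case (i) or $d^2s\log p=o(n)$ in case (ii). Then the estimator (4) satisfies*
$$\frac{\tilde\beta_j-\beta_j}{\widehat{\mathrm{se}}}\to_dN(0,1),\qquad\frac{n\,\widehat{\mathrm{se}}^2}{\sigma^2}\le V(A_ns^2)+o_p(1),$$
*uniformly over $\beta\in\mathcal B$, $\sigma>0$ and the permitted designs. In either case, $V^*$ is the smallest attainable value.*

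In case (i) the estimator uses $s$ and $\kappa$, but neither $\Sigma$ nor $\sigma$. How slowly $A_n$ must grow to reach $V^*$ depends on the sequence of covariance matrices.

The theorem also identifies when the usual variance $\Theta_{jj}$ is efficient. Let $R(k)$ be the sum of squares of the off-diagonal entries of $\Theta e_j$, after deleting the $\lfloor k\rfloor$ that are largest in absolute value.

**Corollary 2.** *Suppose Assumption 3 holds and $\Theta_{jj}$ converges. Then $V^*=\lim\Theta_{jj}$ if and only if $\lim_{A\to\infty}\liminf_nR(As^2)=0$. This condition holds automatically when $p=O(s^2)$.*

The next result applies to all intervals, including those that allow for bias.

**Theorem 4.** *Suppose Assumption 3 holds and $s\le n$. For $\alpha\in(0,1)$ and $\delta\in(0,1/2]$, there is a $\gamma=\gamma(\alpha,\delta,\kappa)>0$ such that every interval satisfies*
$$\inf_{\beta\in\mathcal B}P_\beta\Big(\beta_j\in\mathrm{CI},\ |\mathrm{CI}|\le2z_{\alpha/2}\,\sigma\sqrt{V(\gamma s^2)/n}\Big)\le1-\alpha+3\delta.$$

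Suppose that $V(A_ns^2)-V(s^2/A_n)\to0$ for some $A_n\to\infty$, and that case (i) or (ii) applies. Theorems 3 and 4 then show that the minimax length at asymptotic level $1-\alpha$ is
$$2z_{\alpha/2}\,\sigma\sqrt{V(s^2)/n}\,(1+o(1)).\tag{9}$$
Here length means an upper bound that holds with probability tending to one, uniformly over $\mathcal B$.

## 4 Examples

### 4.1 Diffuse correlation

Let the controls be independent standard normal variables. Let regressor $j$ be jointly Gaussian with them, with unit variance. Suppose it has correlation $\sqrt{\varrho/N}$ with each of $N$ controls and zero correlation with the rest, where $\varrho\in(0,1)$ is fixed. Then
$$V(k)=\frac1{1-\varrho\min(\lfloor k\rfloor/N,1)}.$$
Hence $V^*=1/(1-\varrho)$ if $N=O(s^2)$, and $V^*=1$ if $N/s^2\to\infty$.

For $s\ll N\ll s^2$, a bound based on $s$ controls gives $1$. It understates the efficiency bound by the factor $1/(1-\varrho)$, which can be arbitrarily large. For $N\gg s^2$, the usual variance $\Theta_{jj}$ overstates the efficiency bound by the same factor.

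### 4.2 The Moore–Penrose pseudoinverse

Take Gaussian rows with $\Sigma_{kl}=0.9^{|k-l|}$, a covariance matrix used by Boot and Nibbering (2017). Let $1<j<p$ and $p/n\to\infty$. The precision matrix is tridiagonal, so $V^*=V(2)=1.81/0.19\approx9.5$.

For each unit vector $w$ we have $X'w\sim N(0,\Sigma)$. A chi-square bound and a net argument give $\|XX'/p-I_n\|\to_p0$. The scaled pseudoinverse row
$$m=\frac{(XX')^{-1}x_j}{x_j'(XX')^{-1}x_j}$$
therefore satisfies $n\|m\|_2^2\to_p1$ and $m'x_{j+1}\to_p0.9$.

The second limit shows that the entrywise bound in Theorem 2 of Boot and Nibbering (2017) needs more than a bounded condition number. The first shows that the standard error is too small by a factor of about three in this regime. By Theorem 3(a), no bias correction can make the resulting $t$-statistic uniformly standard normal.

### 4.3 An intercept with observation dummies

Let $x_j$ be a vector of ones, and let the controls be $\sqrt n\,I_n$. Then $L_\alpha(r)=2\sigma(z_{\alpha/2}/\sqrt n+r/n)$. For $s\asymp n^{3/4}$, the minimax error in this model is of order $\sigma s/(n\sqrt{\log n})$ (Kotekal and Gao, 2025). The factor $\sqrt{\log8s}$ in Theorem 1(a) thus cannot be removed for general designs.

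## 5 Conclusion

In sparse regression with Gaussian errors, a short interval that is valid at a given design implies that the design has an accurate approximate inverse. Under the compatibility condition, optimizing this inverse gives the shortest length up to a logarithmic factor. For well-conditioned random designs in the stated sparsity ranges, the smallest standard error is determined exactly by the least favorable set of order $s^2$ controls.

Three matters remain open. The two bounds in Theorem 1 differ by a logarithmic factor. The exact length of intervals that allow for bias is not determined when $V(k)$ changes at the scale $k\asymp s^2$. Finally, we have no polynomial-time algorithm for (7).

## A Auxiliary lemmas

**Lemma 1** (Vershynin, 2018, Theorem 4.6.1, applied after projection and whitening). *Suppose Assumption 3 holds. Let $\hat\Sigma=X'X/n$, let $F$ be a fixed subspace, and let $x>0$ satisfy $\dim F+x\le n$. With probability at least $1-2e^{-x}$, all unit vectors $u,w\in F$ satisfy*
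$$|u'(\hat\Sigma-\Sigma)w|\le K\sqrt{(\dim F+x)/n}.$$

**Lemma 2.** *Suppose Assumption 3 holds and $s\log p=o(n_1)$. Then, uniformly, the estimators of Section 2.2 satisfy $\|\hat\beta-\beta\|_2^2=O_p(\sigma^2s\log p/n_1)$ and $\hat\sigma/\sigma\to_p1$.*

*Proof.* Let $(X_1,\varepsilon_1)$ refer to the first subsample. The vector $b=\hat\beta-\beta$ has at most $3s$ nonzero entries, and $\|X_1b\|_2^2\le2\varepsilon_1'X_1b$. Hence $\|X_1b\|_2$ is at most twice the largest norm of a projection of $\varepsilon_1$ on at most $3s$ columns. A chi-square bound and a union over at most $p^{3s}$ sets show that this is $O_p(\sigma\sqrt{s\log p})$.

Lemma 1 and the same union give $\|X_1b\|_2^2\ge n_1\|b\|_2^2/(2\kappa)$ with probability tending to one. Finally, $\big|\sqrt{n_1}\,\hat\sigma-\|\varepsilon_1\|_2\big|\le\|X_1b\|_2$. ∎

**Lemma 3.** *Let $\sigma=1$, and let $h$ be nonrandom with $h_j>0$. Put $\tau=(E\|\bar Xh\|_2^2)^{1/2}$. Suppose $\xi_t$ is as in Theorem 2 for $g=h-h_je_j$, and let $P_t$ be the law of the data when $\beta=(th_je_j+\xi_t)/\sqrt n$. Then*
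$$\mathrm{TV}(P_0,P_1)\le2\Phi(\tau/2)-1+\rho.\tag{10}$$
*For $\delta\in(0,1/2]$, every interval satisfies*
$$\inf_{\beta\in\mathcal B}P_\beta\Big(\beta_j\in\mathrm{CI},\ |\mathrm{CI}|\le\frac{\delta h_j}{\sqrt n}\Big)\le2\Phi(\delta\tau/2)-1+2\delta+\rho+(\Lambda/s)^2.\tag{11}$$

*Proof.* Let $Q_t$ be the law of $(X,\ t\bar Xh+\bar X\xi_0+\varepsilon)$. Then $P_0=Q_0$, and (8) gives $\mathrm{TV}(P_t,Q_t)\le\rho$. Given $X$ and $\xi_0$, the family $Q_t$ is a normal location model with sufficient statistic $\hat t\sim N(t,\|\bar Xh\|_2^{-2})$. Thus
$$\mathrm{TV}(Q_0,Q_1)\le E\big[2\Phi(\|\bar Xh\|_2/2)-1\big],$$
and Jensen's inequality gives (10).

Now draw $t$ uniformly from $[0,1]$, and again condition on $X$ and $\xi_0$. Under $Q_t$, the posterior of $t$ is a normal distribution centered at $\hat t$ and truncated to $[0,1]$. The interval of length $\delta$ with the largest posterior mass is $\hat t\pm\delta/2$, shifted if necessary to lie in $[0,1]$. It covers $t\in(\delta,1-\delta)$ only if $|\hat t-t|\le\delta/2$.

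Any interval therefore covers $t$ and has length at most $\delta$ with probability at most $2\Phi(\delta\|\bar Xh\|_2/2)-1+2\delta$. The bound also holds if $\bar Xh=0$. Apply Jensen's inequality once more. Passing from $Q_t$ to $P_t$ adds $\rho$, and the prior puts mass at most $(\Lambda/s)^2$ outside $\mathcal B$. This proves (11). ∎

**Lemma 4.** *Under Assumption 1, for each $r>0$ there is a vector $u$ with*
$$u_j\ge\sqrt n\,L_\alpha(r)/\sigma,\qquad\|\bar Xu\|_2\le2z_{\alpha/2},\qquad\|u_{-j}\|_1\le2r.$$

*Proof.* The set
$$\mathcal K=\{v-\bar X_{-j}g:\ \|v\|_2\le2z_{\alpha/2},\ \|g\|_1\le2r\}$$
is convex and compact, and has zero in its interior. Its support function is $H(w)=2z_{\alpha/2}\|w\|_2+2r\|\bar X_{-j}'w\|_\infty$.

Let $u_j$ be the largest number with $u_j\bar x_j\in\mathcal K$, and let $u_{-j}$ be a corresponding $g$. A supporting hyperplane at this boundary point has a normal $w$ with $u_jw'\bar x_j=H(w)>0$. Scale $w$ so that $w'\bar x_j=1$. Then $m=w/\sqrt n$ is feasible in (3), so $L_\alpha(r)\le\sigma H(w)/\sqrt n=\sigma u_j/\sqrt n$. ∎

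**Lemma 5.** *Let $\omega\ge2$. For $l=0,1,\dots$, let $J$ equal $(-1)^l(2l+1)\pi/(2\omega)$ with probability $8/(\pi^2(2l+1)^2)$. Then the function*
$$q(x)=E[\varphi(x-J)-\varphi(x+J)]-2x\varphi(x)/\omega$$
*satisfies $\int|q|\le2e^{-\omega^2/2}$.*

*Proof.* The sum defining $E\sin(\zeta J)$ is the Fourier series of the triangular wave of period $4\omega$ that equals $\zeta/\omega$ on $[-\omega,\omega]$. So $D(\zeta)=E\sin(\zeta J)-\zeta/\omega$ vanishes on that interval and is Lipschitz with constant $2/\omega$.

The Fourier transform of $q$ is $\hat q(\zeta)=2\mathrm iD(\zeta)e^{-\zeta^2/2}$. For $|\zeta|=\omega+w/\omega$ with $w\ge0$, we have $e^{-\zeta^2}\le e^{-\omega^2-2w}$ and, almost everywhere,
$$|\hat q(\zeta)|\le\frac4\omega\cdot\frac w2\,e^{-\zeta^2/2},\qquad|\hat q'(\zeta)|\le\frac4\omega\Big(1+\frac w2\Big)^2e^{-\zeta^2/2}.$$
The Cauchy–Schwarz inequality and Plancherel's theorem give
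$$\Big(\int|q|\Big)^2\le\pi\int(1+x^2)q^2=\frac12\int\big(|\hat q|^2+|\hat q'|^2\big)\le\frac{16e^{-\omega^2}}{\omega^3}\int_0^\infty\Big[\frac{w^2}4+\Big(1+\frac w2\Big)^4\Big]e^{-2w}\,dw.$$
The last integral equals $107/64<2$, and $\omega^3\ge8$. ∎

**Lemma 6.** *Let $d\ge1$ and $W=\nu+\Delta+Z$, where $Z\sim N(0,\Omega)$ and $\Omega$ has eigenvalues in $[1/(2\kappa),2\kappa]$. Suppose the nonrandom vectors $c,\nu,\Delta$ satisfy*
$$\|c\|_\infty\le\frac1{d^2s},\quad\|c\|_2\le\kappa,\quad\|\nu\|_0\le3s,\quad\|\Delta\|_2^2\le ds,\quad|c'\Delta|\le\frac2d.$$
*Let $t_k=\theta_k\sqrt{\Omega_{kk}}$ with nonrandom $\theta_k\in[d/2,2d]$. If $\Delta=0$, or if all $\theta_k$ are equal, then*
$$E\Big|\sum_kc_k\operatorname{soft}(W_k,t_k)-c'\nu\Big|\le K/d.$$

*Proof.* Put $F(Z)=\sum_kc_k\operatorname{soft}(\Delta_k+Z_k,t_k)$. Since $|\operatorname{soft}(x,t)-x|\le t$, the expression inside the absolute value differs from $F(Z)$ by at most $2\|c\|_\infty\|\nu\|_0\max_kt_k\le K/d$.

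The function $x\mapsto E\operatorname{soft}(x+Z_k,t_k)$ vanishes at zero. Its derivative $P(|x+Z_k|>t_k)$ is $K$-Lipschitz and equals $2\Phi(-\theta_k)$ at zero. Under either alternative,
$$|EF|\le|c'\Delta|+K\|c\|_\infty\|\Delta\|_2^2\le K/d.$$
The Gaussian Poincaré inequality and Markov's inequality give
$$\operatorname{Var}F\le2\kappa\sum_kc_k^2P(|\Delta_k+Z_k|>t_k)\le\frac K{d^2}\big(\|c\|_2^2+\|c\|_\infty^2\|\Delta\|_2^2\big)\le\frac K{d^2}.$$
Combining the three bounds proves the claim. ∎

## B Proofs

In all lower bounds we set $\sigma=1$ by rescaling. The proof of Theorem 2 does not use the other theorems.

### B.1 Proof of Theorem 1 and Corollary 1

*Theorem 1(a).* Take $u$ from Lemma 4 with $r=r_-$. Put $h=u/\delta$, $g=h-h_je_j$ and $\omega=\sqrt{2\log8s}\ge2$. Then $\|g\|_1\le2r_-/\delta$, so Theorem 2(a) gives
$$\Lambda\le\omega r_-/\delta=\delta s,\qquad\rho\le\delta/8.$$
Moreover, $\delta\|\bar Xh\|_2\le2z_{\alpha/2}$ and $\delta h_j/\sqrt n\ge L_\alpha(r_-)$. By (11), the infimum is at most
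$$1-\alpha+2\delta+\delta/8+\delta^2\le1-\alpha+3\delta.$$

*Theorem 1(b).* We use Theorem 6.1 of Bühlmann and van de Geer (2011). Under Assumption 2, a lasso penalty $\lambda_0\ge4\|X'\varepsilon\|_\infty/n$ yields $\|\hat\beta-\beta\|_1\le4\lambda_0(s+1)/\phi^2$. The choice $\lambda_0=8\sigma\sqrt{(\log p)/n}$ meets this requirement with probability at least $1-1/p$. In that event $\|\hat\beta-\beta\|_1\le\sigma r_+/\sqrt n$. The claim follows from (2), since $m'\varepsilon\sim N(0,\sigma^2\|m\|_2^2)$.

*Corollary 1.* Apply Theorem 1(a) with $\alpha=0.4$ and $\delta=0.1$. As $0.95>0.9$, we must have $\ell>L_{0.4}(r_-)$. Since $2z_{0.2}>1$, the minimizer in (3) has the properties in part (a).

Suppose that $2n$ coefficients admit the length in part (b). Each of them then has a row $m_j$ with $m_j'x_j=1$ and $\mu(m_j)^2\le1/(2n)$. The $2n\times2n$ matrix $\Gamma=(m_j'x_k)$ on these indices has rank at most $n$. Therefore
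$$4n^2=(\operatorname{tr}\Gamma)^2\le n\|\Gamma\|_F^2\le n(2n+2n-1),$$
which is a contradiction. ∎

### B.2 Proof of Theorem 2

Assume $g\ne0$, as otherwise $\xi_t=0$ works. Fix a real random variable $J$ and a constant $a>0$, and put $\Lambda=\|g\|_1/(2a)$.

**Construction.** Let $U=J\operatorname{sign}(g_k)e_k$, where the index $k$ is drawn independently of $J$ with probability $|g_k|/\|g\|_1$. Define
$$\xi_t=\sum_{i=1}^N\chi_iU_i.$$
Here $N$ is Poisson with mean $\Lambda$, the $U_i$ are copies of $U$, and $\chi_i$ equals $1$ with probability $t$ and $-1$ otherwise. All these variables are independent. Then
$$P(\|\xi_t\|_0>s)\le P(N\ge s+1)\le\frac{EN(N-1)}{s(s+1)}\le(\Lambda/s)^2.$$

For bounded measurable $F$, differentiate $EF(\xi_t)$ conditionally on $N$, and use $lP(N=l)=\Lambda P(N=l-1)$. With $U$ independent of $\xi_t$, this gives
$$\frac{\mathrm d}{\mathrm dt}EF(\xi_t)=\Lambda\,E[F(\xi_t+U)-F(\xi_t-U)].\tag{12}$$

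**A general bound.** Condition on $X$ and fix a Borel set $\mathcal A\subset\mathbb R^n$. Put
$$f(w)=P(w+\varepsilon\in\mathcal A),\qquad\mathcal L(v)=\exp(v'\varepsilon-\|v\|_2^2/2).$$
The function $f$ is smooth with bounded derivatives, and
$$f(w+v)=E[1_{\mathcal A}(w+\varepsilon)\mathcal L(v)],\qquad v'\nabla f(w)=E[1_{\mathcal A}(w+\varepsilon)\,v'\varepsilon].$$
Define
$$\psi_k=E_J\big[\mathcal L(J\bar x_k)-\mathcal L(-J\bar x_k)\big]-2a\,\bar x_k'\varepsilon,\qquad S=\frac1{2a}\sum_kg_k\psi_k.$$
The variable $S$ is integrable with mean zero.

Fix $t_0\in[0,1]$, and let $w_t=\bar X\xi_t+(t_0-t)\bar Xg$. By (12) and the chain rule,
$$\frac{\mathrm d}{\mathrm dt}Ef(w_t)=E[1_{\mathcal A}(w_t+\varepsilon)\,S].$$
The right side is at most $E|S|/2$ in absolute value. Integrate from $0$ to $t_0$, take the supremum over $\mathcal A$, and average over $X$. The distance in (8) is then at most
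$$\frac1{4a}\,E\Big|\sum_kg_k\psi_k\Big|.\tag{13}$$

**Part (a).** Take $a=1/\omega$ and $J$ from Lemma 5. Since $\|\bar x_k\|_2=1$, we have $\psi_k=q(\bar x_k'\varepsilon)/\varphi(\bar x_k'\varepsilon)$. Thus $E|\psi_k|\le2e^{-\omega^2/2}$, and (13) is at most $\Lambda e^{-\omega^2/2}$.

**Part (b).** Take $J\equiv a$, and put $G_{kl}=\bar x_k'\bar x_l$. The identities $E\mathcal L(v)\mathcal L(w)=e^{v'w}$ and $E\mathcal L(v)w'\varepsilon=v'w$ give
$$E[\psi_k\psi_l\mid X]=4\big(\sinh(a^2G_{kl})-a^2G_{kl}\big).$$
The variable $G_{kl}$ is an average of $n$ i.i.d. subexponential variables with mean $\Sigma_{kl}$. For $a\le a_0(\kappa)\le1$, we therefore have
$$|EG_{kl}^3|\le K\Big(|\Sigma_{kl}|^3+\frac{|\Sigma_{kl}|}n+\frac1{n^2}\Big),\qquad EG_{kl}^{10}\le K\big(\Sigma_{kl}^{10}+n^{-5}\big),\qquad Ee^{2a^2|G_{kl}|}\le K.$$
These follow, respectively, from expansion around the mean, Rosenthal's inequality and Jensen's inequality.

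Now use $|\sinh x-x-x^3/6|\le|x|^5e^{|x|}$ and the Cauchy–Schwarz inequality. Since $|\Sigma_{kl}|\le\kappa$ and $|\Sigma_{kl}|/n\le\Sigma_{kl}^2+n^{-2}$, we obtain
$$|E\psi_k\psi_l|\le Ka^6(\Sigma_{kl}^2+n^{-2}).$$
Each row of the symmetric matrix $(\Sigma_{kl}^2)$ sums to at most $\kappa^2$. Hence
$$E\Big(\sum_kg_k\psi_k\Big)^2\le Ka^6\big(\|g\|_2^2+\|g\|_1^2/n^2\big).$$
Substituting in (13) completes the proof. ∎

### B.3 Proof of Theorem 3 and Corollary 2

**Lower bound.** For $A>0$, let $u$ attain $V(As^2)$, scaled so that $u'\Sigma u=1$ and $u_j=\sqrt{V(As^2)}$. Then $\|u\|_2\le\sqrt\kappa$ and $\|u_{-j}\|_1\le s\sqrt{\kappa A}$.

For $\tau>0$, take $h=\tau u$ in Lemma 3, so that $E\|\bar Xh\|_2^2=\tau^2$. Since $s\le n$, Theorem 2(b) gives
$$\rho+2(\Lambda/s)^2\le K\big\{a^2\tau(1+\sqrt A)+A\tau^2/a^2\big\}.\tag{14}$$

Suppose $v<V^*$ is attainable. Choose $v<v_1<v_2$ and $A$ such that $V(As^2)\ge v_2$ along a subsequence, and put $\vartheta=\sqrt{v_2/v_1}>1$. Consider the event $\mathcal A=\{\tilde\beta_j>h_j/(2\sqrt n)\}$.

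Under $P_0$ we have $\beta_j=0$, and under $P_1$ we have $\beta_j=h_j/\sqrt n$. Uniformly on $\mathcal B$, with probability tending to one, the cutoff in $\mathcal A$ is at least $\vartheta\tau/2$ standard errors from both values. Uniform normality therefore yields, along the subsequence,
$$P_1(\mathcal A)-P_0(\mathcal A)\ge2\Phi(\vartheta\tau/2)-1-2(\Lambda/s)^2-o(1).$$
Combine this with (10) and (14), taking $a=\tau^{1/4}$. Letting $n\to\infty$, we find for every sufficiently small $\tau$ that
$$2\Phi(\vartheta\tau/2)-2\Phi(\tau/2)\le K(1+A)\tau^{3/2}.$$
As $\tau\to0$, the left side is asymptotic to $(\vartheta-1)\varphi(0)\tau$. This contradiction proves (a).

**The population program.** The first-order conditions of (5) give $c_j^0=0$ and $\|c^0\|_\infty\le\lambda$. They also give $c_k^0=\lambda\operatorname{sign}(u_k^0)$ whenever $k\ne j$ and $u_k^0\ne0$.

Put $v_0=u^{0\prime}\Sigma u^0$. From $(\Sigma u^0)_j=1$ we get $v_0\ge1/\kappa$. Moreover, $v_0=u_j^0-\lambda\|u_{-j}^0\|_1\le u_j^0$, so
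$$v_0\le(u_j^0)^2/v_0\le V(\|u_{-j}^0\|_0)\le\kappa.$$
Next, $\|c^0\|_2^2=\|\Sigma u^0\|_2^2-1\le\kappa v_0\le\kappa^2$. Consequently $\|u_{-j}^0\|_0\le\kappa^2/\lambda^2\le A_ns^2$, and
$$1/\kappa\le v_0\le V(A_ns^2).\tag{15}$$

**Normalization.** Define
$$h=\frac{\sqrt{n_2}\,(\beta-\hat\beta)}{\sigma},\qquad w=\frac{\hat\varepsilon}{\sigma}=\frac{X_2h}{\sqrt{n_2}}+\bar\varepsilon,$$
where $\bar\varepsilon\sim N(0,I_{n_2})$. By Lemma 2, with probability tending to one,
$$\|h\|_0\le3s,\qquad\|h\|_2^2\le d^2s\log p,\qquad\hat\sigma/\sigma\in[1/2,2].\tag{16}$$
We condition on a first subsample that satisfies (16). Then $\eta\|h\|_1\le2/d$. All bounds below are uniform over such subsamples and over the parameters.

**Case (i), validity.** Condition also on $X_2$, and take any solution of (7). We have
$$W=\sqrt{n_2}\,Mw=h_T+Bh+Z,\qquad Z\sim N(0,n_2MM').$$
By (7) and (16), the vector $\Delta=Bh$ satisfies $\|\Delta\|_2^2\le ds$ and $|c_T'\Delta|\le2/d$. Lemma 6 applies with $\nu=h_T$ and the common value $\theta_k=d\hat\sigma/\sigma$. In addition, $|m'X_2h-h_j+c'h|\le2/d$. It follows that
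$$\frac{\sqrt{n_2}\,(\tilde\beta_j-\beta_j)}\sigma=\sqrt{n_2}\,m'\bar\varepsilon+O_p(1/d).$$
The leading term is exactly normal with variance $n_2\|m\|_2^2\ge1/(2\kappa)$. Since $\hat\sigma/\sigma\to_p1$, the $t$-statistic is asymptotically standard normal, provided that (7) is feasible with probability tending to one.

**Case (i), feasibility and length.** Take $T=\{k:|c_k^0|>\eta/2\}$, let $c$ be $c^0$ restricted to $T$, and use the weights (6). The set $T$ is nonrandom, and $|T|\le4\kappa^2d^4s^2\log p$. The first line of (7) holds by construction. With $\mathcal E=X_2'X_2/n_2-\Sigma$, we have
$$X_2'm-e_j+c=\mathcal Eu^0+c-c^0,\qquad B=I_T\Theta\mathcal E,\qquad B'c_T=\mathcal E\Theta c,$$
$$n_2MM'=\Theta_{TT}+I_T\Theta\mathcal E\Theta I_T',\qquad n_2\|m\|_2^2=v_0+u^{0\prime}\mathcal Eu^0.$$

The vectors $u^0$ and $\Theta c$ have bounded norms. Apply Lemma 1 to $\operatorname{span}(u^0,\Theta c,e_k)$ and take a union over $k$. This gives $u^{0\prime}\mathcal Eu^0=o_p(1)$ and
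$$\|\mathcal Eu^0\|_\infty+\|\mathcal E\Theta c\|_\infty=O_p\big(\sqrt{(\log p)/n}\big)=o_p(\eta).$$
As $\|c-c^0\|_\infty\le\eta/2$, the second line of (7) holds with probability tending to one.

Next apply Lemma 1 to the span of $\{\Theta e_k:k\in T\}$ and at most $3s$ unit vectors. A union over at most $p^{3s}$ choices gives $\|n_2MM'-\Theta_{TT}\|=o_p(1)$ and
$$\sup_{0<\|b\|_0\le3s}\frac{\|Bb\|_2^2}{\|b\|_2^2}=O_p\Big(\frac{d^4s^2\log p}n\Big)=o_p\Big(\frac1{d\log p}\Big).$$
So (7) is feasible with probability tending to one, and its minimizer has $n_2\|m\|_2^2\le v_0+o_p(1)$. The bound on $\widehat{\mathrm{se}}$ follows from (15), since $n/n_2\to1$.

**Case (ii).** Put
$$b=h/\sqrt{n_2},\qquad\varsigma^2=1+b'\Sigma b,\qquad Q=\frac{\|w\|_2^2}{n_2\varsigma^2}.$$
By (16), $\|b\|_2\to0$. Since $n_2Q$ is chi-square with $n_2$ degrees of freedom, $Q=1+O_p(n^{-1/2})$.

Given $w$, the rows of $X_2$ are independent and normal, with means $w_i\Sigma b/\varsigma^2$ and covariance $\Sigma-\Sigma bb'\Sigma/\varsigma^2$. Hence
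$$W=\frac{\Theta X_2'w}{\sqrt{n_2}}=Qh+Z,\qquad Z\mid w\sim N(0,\Omega),\qquad\Omega=Q(\varsigma^2\Theta-bb'),$$
and $\|\Omega-\Theta\|=o_p(1)$. With probability tending to one, Lemma 6 applies conditionally on $w$, with $\nu=Qh$ and $\Delta=0$. Since $\sqrt{n_2}\,m'w=(e_j-c^0)'W$,
$$\frac{\sqrt{n_2}\,(\tilde\beta_j-\beta_j)}\sigma=(e_j-c^0)'Z+(Q-1)h_j+O_p(1/d).$$
The middle term is $O_p(\|b\|_2)=o_p(1)$. The first term is conditionally normal with variance $v_0+o_p(1)$, because $e_j-c^0=\Sigma u^0$. Lemma 1 gives $n_2\|m\|_2^2=v_0+o_p(1)$. Together with (15), this proves both limits in (b).

**Attainment of $V^*$.** For every integer $A\ge1$, we have $V(As^2)\le V^*+1/A$ for all large $n$. A diagonal choice gives $A_n\to\infty$ with $\limsup_nV(A_ns^2)\le V^*$. So $V^*$ is attainable.

**Corollary 2.** Optimizing over the scale of $u$ gives
$$V(k)=\max_{\|u_{-j}\|_0\le k}(2u_j-u'\Sigma u)=\Theta_{jj}-\min_{\|u_{-j}\|_0\le k}(u-\Theta e_j)'\Sigma(u-\Theta e_j).$$
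Thus $R(k)/\kappa\le\Theta_{jj}-V(k)\le\kappa R(k)$, and the claim follows. ∎

### B.4 Proof of Theorem 4

Use the construction leading to (14) with $A=\gamma\le1$, $\tau=2z_{\alpha/2}/\delta$ and $a=\gamma^{1/4}$. The right side of (14) is at most $K\sqrt\gamma\,(2\tau+\tau^2)$. Choose $\gamma$ so small that this is at most $\delta$ and that $a\le a_0$. We have $\delta h_j=2z_{\alpha/2}\sqrt{V(\gamma s^2)}$ and $2\Phi(\delta\tau/2)-1=1-\alpha$. The theorem now follows from (11).

For (9), the upper bound is Theorem 3(b). Suppose an interval of asymptotic level $1-\alpha$ were shorter than (9) by a fixed factor $\vartheta<1$, uniformly with probability tending to one. Choose $\alpha'>\alpha$ with $z_{\alpha'/2}>\vartheta z_{\alpha/2}$, and choose $\delta$ with $3\delta<\alpha'-\alpha$. By monotonicity of $V$, the hypothesis preceding (9) gives $V(\gamma s^2)/V(s^2)\to1$. Theorem 4 at $\alpha'$ then bounds the worst-case limiting coverage by $1-\alpha'+3\delta<1-\alpha$, a contradiction. ∎
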